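# Convex Min-Min Problems with a Hidden Split of Variables: Near-Optimal Deterministic Complexity and a Gain from Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider unconstrained minimization of a convex function that is smooth and strongly convex, with condition number $\kappa$, along a subspace of codimension $d$. In the other directions it may be nonsmooth or flat. If the subspace is known, this is a min-min problem solvable in $\widetilde O(d\sqrt\kappa)$ calls of a first-order oracle. For an unknown subspace we construct a deterministic method that makes $\widetilde O(d^{3/2}\sqrt\kappa)$ calls, independently of the ambient dimension and with polylogarithmic dependence on the accuracy. This is optimal among deterministic methods up to logarithms when $\kappa\ge8$, the ambient dimension is large enough, and the accuracy is polynomially small. If the gradient is also globally Lipschitz, a randomized method makes $\widetilde O(d\kappa^{3/2})$ calls, where the global Lipschitz constant and the ambient dimension enter only logarithmically. For $\kappa=8$ this gives a polynomial gap between deterministic and randomized methods. All bounds count oracle calls in exact arithmetic.

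*Keywords:* convex optimization, min-min problem, oracle complexity, cutting plane method, fast gradient method, convex interpolation, randomization

## 1. INTRODUCTION

Cutting plane methods converge linearly without smoothness or strong convexity, but their cost grows with the dimension. The fast gradient method has a dimension-free linear rate, but requires both properties. Gladin, Alkousa, and Gasnikov [1] combined the two for the problem

$$\min_{x\in\mathbb R^d}\ \min_y F(x,y),\tag{1}$$

where $F$ is jointly convex and each $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. Their scheme takes $\widetilde O(d\sqrt\kappa)$ oracle calls, where $\kappa=L/\mu$, whatever the dimension of $y$. Other oracles, two smooth blocks, and saddle point analogues are treated in [2–4].

All these methods are told which variables form the group $x$. The assumption itself is geometric, however, and survives a rotation of coordinates that conceals the groups. Is the dimension-free rate a property of the function, or does it depend on knowing the split? Without the split, the general-purpose bounds are linear in the ambient dimension or polynomial in the inverse accuracy [5].

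Several kinds of hidden structure are known to be exploitable. For quadratics, outlying eigenvalues are handled by conjugate gradients [6] and by adaptive subspace search [7]. The paper [8] treats an unknown decomposition into noninteracting smooth strongly convex blocks. Unknown smooth pieces or manifolds are exploited under quadratic growth in [9, 10]. Closest to our exterior loop is the cutting plane method of [11], which enlarges its working subspace as it discovers low-dimensional structure in the subgradients. These settings do not cover (1). Here the blocks interact, quadratic growth can fail, and the subgradients need not lie near a low-dimensional subspace.

We obtain three results for the unconstrained problem with a hidden split. The class of functions is defined in Section 3, and $\widetilde O$ hides powers of logarithms.

1. A deterministic method needs $\widetilde O(d^{3/2}\sqrt\kappa)$ calls in any ambient dimension (Theorem 4).
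2. Every deterministic method needs $\Omega(d^{3/2}\sqrt\kappa/\ln(d\kappa))$ calls if $\kappa\ge8$, the dimension is large enough, and the accuracy is polynomially small (Theorem 6). Relative to the bound of [1], hiding the split therefore costs a factor $\sqrt d$, up to logarithms.
3. If the gradient is globally Lipschitz, a randomized method needs $\widetilde O(d\kappa^{3/2})$ calls, with logarithmic dependence on that Lipschitz constant and on the dimension (Theorem 7). The hard functions of Theorem 6 are of this kind, so that theorem cannot be extended to randomized methods.

The third result contrasts with the standard smooth and Lipschitz classes, where randomization does not change the order of complexity [12]. Gaps of this type are known for finite sums [13]. Here there is a single function with an exact gradient.

The lower bound rests on an interpolation theorem (Theorem 5). Any $T$ values and gradients of a smooth strongly convex function are shared by a convex function whose strong convexity along some subspace of codimension $k$ is larger by a factor of order $k/\ln^2T$, as long as it stays below the order of the smoothness constant.

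Section 2 collects the tools. Section 3 states the problem and the deterministic results, and Section 4 treats randomization. All proofs are in the Appendix.

## 2. THE TOOLS USED

Norms without a subscript are Euclidean, and $P_U$ is the orthogonal projector onto a subspace $U$.

### 2.1. Fast Gradient Method

Let $h$ be $\lambda$-strongly convex on an affine subspace, with minimizer $x_h$. For $L'\ge\lambda$ and $\tau=\sqrt{\lambda/(2L')}$, a step of Nesterov's method [14] from a pair $(y,v)$ is

$$x=\frac{y+\tau v}{1+\tau},\qquad r\in\partial h(x),\qquad y^+=x-\frac r{L'},\qquad v^+=(1-\tau)v+\tau\Big(x-\frac r\lambda\Big).\tag{2}$$

The standard analysis uses smoothness only through an inequality that can be tested during the run.

**Assertion 1.** *Let $\Phi(y,v)=h(y)-h(x_h)+\frac\lambda2\|v-x_h\|^2$. If $h(y^+)\le h(x)-\|r\|^2/(2L')$, then*
$$\Phi(y^+,v^+)\le(1-\tau)\Phi(y,v)-\|r\|^2/(4L').$$

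### 2.2. Center of Gravity Method

**Theorem 1** (Grünbaum [15]). *A half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.*

### 2.3. Projections and Sections of Convex Bodies

The factor $\sqrt d$ enters the upper bound through the following theorem.

**Theorem 2** (Kadets and Snobar [16]). *Every $d$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt d$.*

It enters the lower bound through the small sections discovered by Kashin [17] and Garnaev and Gluskin [18]. We use the following form.

**Theorem 3** [19, Theorem 9.1.1]. *Let $G\in\mathbb R^{k\times n}$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries. There is an absolute constant $C$ such that, for every bounded $D\subset\mathbb R^n$,*
$$\mathbb E\sup_{h\in D}\big|\|Gh\|-\sqrt k\,\|h\|\big|\le C\,\mathbb E\sup_{h\in D}|\langle\xi,h\rangle|.$$

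A function $f$ is called $\nu$-strongly convex with respect to a seminorm $\mathcal N$ if
$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)-\tfrac\nu2\alpha(1-\alpha)\mathcal N(x-y)^2\qquad(0\le\alpha\le1).$$
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [20].

## 3. PROBLEM STATEMENT AND DETERMINISTIC RESULTS

We minimize a convex function $F:\mathbb R^n\to\mathbb R$ under two assumptions, with $d\ge1$ and $0<\mu\le L$.

**(A1)** There is a subspace $U$ of codimension at most $d$ such that, for every $z$, the function $u\mapsto F(z+u)$ is $L$-smooth and $\mu$-strongly convex on $U$.

**(A2)** There is a minimizer $z_*$ with $\|z_*\|\le R$, and $\|g\|\le M(1+\|z\|/R)$ for all $z$ and all $g\in\partial F(z)$.

Writing $z=(x,y)\in U^\perp\times U$ gives problem (1). A method knows $d,L,\mu,M,R,\varepsilon$, but not $U$. An oracle call at $z$ returns $F(z)$ and an arbitrary subgradient $g(z)$. Other computations are not counted. Put $F_*=F(z_*)$, and call $z$ an $\varepsilon$-solution if $F(z)\le F_*+\varepsilon$. Set

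$$\Gamma=2+d+\frac{LR}M+\frac M{\mu R}+\frac{MR}\varepsilon,\qquad \ell=\ln\Gamma .$$

### 3.1. A Method That Does Not Know the Split

The method maintains a subspace $S$ that plays the role of the group $x$. Throughout, $P=P_{S^\perp}$. Cutting planes work in $S$, and the fast gradient method works in slices parallel to $S^\perp$.

When the interior method meets an obstacle, a direction is added to $S$. A failure of smoothness yields a difference of subgradients, which we call a *stiff direction*. A failure of strong convexity yields a long chord of a sublevel set, which we call a *flat direction*. These two signals are familiar from Shor's $r$-algorithm [21] and the ravine method [22].

Fix $\lambda\in(0,\mu]$, and put $L'=32L+\lambda$.

**Algorithm 1.** Probe$(z,\delta,q)$, where $q\in S^\perp$ and $\|q\|\le1$.

Put $t=\sqrt{\lambda\delta}$ and
$$h(x)=F(x)+t\langle q,x-z\rangle+\tfrac\lambda2\|x-z\|^2,\qquad x\in z+S^\perp .$$
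Starting from $y=v=z$, repeat step (2) with $g=g(x)$ and $r=Pg+tq+\lambda(x-z)$. Make two tests in each step.

1. If $\|r\|\le t/20$, stop. Return the flat direction $u=x-z$ if $\lambda\|u\|>t/20$. Otherwise return the pair $(x,g)$.
2. If $F(y^+)-F(x)-\langle g,y^+-x\rangle>16L\|y^+-x\|^2$, stop and return the stiff direction $a=g(y^+)-g$.

**Assertion 2.** *Let $F(z)\le F_*+\delta$. Algorithm 1 makes $O(\sqrt{L/\lambda}\,\ln(2L/\lambda))$ calls, and all its points $x$ satisfy $\|x-z\|\le5\sqrt{\delta/\lambda}$. Its output has the following properties.*

*(a) A stiff direction satisfies $\|P_Ua\|^2\le\|Pa\|^2/8$ and $\|Pa\|\ge t/50$.*

*(b) A flat direction satisfies $u\in S^\perp$, $\|u\|^2>\delta/(400\lambda)$, and $F(z+u)\le F_*+2\delta$.*

*(c) A pair satisfies $\|Pg+tq\|\le t/10$ and $\langle g,z_*-z\rangle\le F_*-F(x)+(\|q\|+0.1)\delta/20$.*

Unlike [1], we do not minimize over a slice to high accuracy. That could produce chords too short to be controlled by the sublevel sets of $F$. Instead, tilted probes cancel the $S^\perp$-component of a subgradient. In the next algorithm, $\theta$ and $\Delta$ are known numbers with $\theta\le F_*\le\theta+\Delta$.

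**Algorithm 2.** Separation at $c\in S$. If any probe returns a direction, return that direction immediately.

1. Put $z=c$. Let $\delta$ be the least of $\Delta,2\Delta,4\Delta,\dots$ with $F(c)\le\theta+\delta$.
2. Let $(x_0,g_0)=\mathrm{Probe}(z,\delta,0)$. If $\delta>\Delta$ and $F(x_0)\le\theta+\delta/2$, put $z:=x_0$ and $\delta:=\delta/2$, and repeat this step.
3. Put $s=g_0$. While $\|Ps\|(R+\|z\|)>\delta/20$, compute $(x,g)=\mathrm{Probe}(z,\delta,Ps/\|Ps\|)$ and put $s:=s+(\|Ps\|/t)\,g$.
4. Return the cut $\bar s=s-Ps\in S$.

**Assertion 3.** *Let $\|c\|\le2R$, $\varepsilon<\Delta\le MR$, and $2^{-22}\mu/d\le\lambda\le\mu$. Algorithm 2 makes $O(\ell)$ probes, all with $\delta\le20MR$. A stiff direction satisfies $\|a\|\le\Gamma^{O(1)}\|Pa\|$. A cut satisfies $\|\bar s\|\le\Gamma^{O(1)}M$ and, unless a $\Delta/2$-solution has been queried,*
$$\langle\bar s,z_*-c\rangle\le-\Delta/11.\tag{3}$$

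**Algorithm 3.** The exterior method, with parameters $\lambda$ and $N$.

Put $\hat z=0$ and $\Delta=MR$. While $\Delta>\varepsilon$, perform the following *stage*.

1. Put $\theta=F(\hat z)-\Delta$ and $S=X=\{0\}$.
2. Repeat $N$ times: run Algorithm 2 at the center of gravity $c$ of $X$.
   - If it returns a direction $a$, put $b=Pa/\|Pa\|$, $S:=S+\mathbb Rb$, and $X:=(X+[-2R,2R]b)\cap\{\|x\|\le2R\}$.
   - If it returns a cut $\bar s\ne0$, put $X:=X\cap\{\langle\bar s,x-c\rangle\le0\}$. If $\bar s=0$, leave the loop.
3. Let $\hat z$ be the best point queried so far, and put $\Delta:=\Delta/2$.

The output is $\hat z$.

**Assertion 4.** *Let $\lambda$ be as in Assertion 3, and suppose a stage starts from a $\Delta$-solution and adds at most $\bar d\ge1$ directions. If $N\ge C\bar d\ln(\bar d\,\Gamma)$ with a sufficiently large absolute constant $C$, the stage ends with a $\Delta/2$-solution.*

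The subspace $S$ need never contain $U^\perp$. Nevertheless, its dimension stays small.

**Assertion 5.** *In a stage that starts from a $\Delta$-solution, the following hold.*

*(a) For any $\Lambda\ge2$, at most $O(d\ln\Lambda)$ added directions satisfy both $\|P_Ua\|^2\le\|Pa\|^2/8$ and $\|a\|\le\Lambda\|Pa\|$.*

*(b) If $\lambda=2^{-16}\mu/d$, at most $2d$ flat directions are added for each value of $\delta$.*

**Approach 1** (deterministic). Run Algorithm 3 with $\lambda=2^{-16}\mu/d$ and $N=\lceil Cd\ell^2\rceil$, where $C$ is a sufficiently large absolute constant.

**Theorem 4.** *Under* (A1) *and* (A2), *Approach 1 finds an $\varepsilon$-solution in $O(d^{3/2}\sqrt\kappa\,\ell^5)$ oracle calls.*

*Remark 1.* Suppose the stronger condition holds that $F-\frac\mu2\|P_U\cdot\|^2$ is convex, as in the regression example of [1]. Then every flat direction satisfies $\|P_Uu\|^2\le16\delta/\mu$. The proof of Assertion 5(b) works with $W=U^\perp$ and $\lambda=2^{-16}\mu$, and the bound becomes $\widetilde O(d\sqrt\kappa)$. Under (A1) alone, which is the assumption of [1], the extra factor cannot be removed.

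### 3.2. A Matching Lower Bound

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be convex and $L/4$-smooth on $\mathbb R^n$, and let $Q-\frac\nu2\|\Pi\cdot\|^2$ be convex for an orthogonal projector $\Pi$. Let $z_1,\dots,z_T$ be arbitrary points, $T\ge2$. Suppose that $k\ge1$ and*
$$0<\mu\le\min\Big\{\frac L8,\ \frac{\nu k}{C_0\ln^2T}\Big\}.$$
*Then there is a convex function $F$ with $4TL$-Lipschitz gradient such that*
$$F(z_i)=Q(z_i),\qquad\nabla F(z_i)=\nabla Q(z_i)\qquad(1\le i\le T),$$
*and $F$ is $L$-smooth and $\mu$-strongly convex along a subspace of codimension at most $k$ in the range of $\Pi$.*

We apply this to a hard quadratic with about $d/2$ small eigenvalues, whose other eigenvalues go down to roughly $\mu/d$. That quadratic is far from satisfying (A1). By Theorem 5, a deterministic method cannot tell it from a function that does.

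**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $\kappa\ge8$, and*
$$m=\Big\lfloor\frac{c_0\,d^{3/2}\sqrt\kappa}{\ln(d\kappa)}\Big\rfloor\ge1,\qquad n\ge2m,\qquad M\ge8mLR.$$
*For every deterministic method making fewer than $m$ calls, there is a function satisfying* (A1) *and* (A2) *on which its error is at least $LR^2/(64m^3)$. The gradient of this function is $8mL$-Lipschitz on $\mathbb R^n$.*

For $M=8mLR$ and $\varepsilon=LR^2/(65m^3)$ we have $\ell=O(\ln(d\kappa))$. Theorems 4 and 6 then agree up to a power of $\ln(d\kappa)$.

## 4. THE ROLE OF RANDOMIZATION

In this section we add one assumption.

**(A3)** The gradient of $F$ is $\mathcal L$-Lipschitz on $\mathbb R^n$ for a known $\mathcal L\ge L$.

Put $\ell_1=\ln(\Gamma+n+\mathcal L/L)$, and let $F_r(z)=\mathbb EF(z+r\xi)$ for a standard Gaussian vector $\xi$.

A flat direction can be close to $U\cap S^\perp$ only if the curvature in some other direction is large. We search for that direction by the power method with a random start. Hessian-vector products are replaced by gradient differences at a random scale. At most scales a Lipschitz map is nearly affine, which is the principle of quantitative differentiation [23].

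**Algorithm 4.** Inspection of a flat direction $u$ returned by Probe$(z,\delta,q)$. Set
$$I=\lceil\log_2(40\sqrt n)\rceil,\quad J=\lceil(1200\,In\mathcal L/L)^2\rceil,\quad r_j^2=\frac{\delta}{n\mathcal L}(J+1)^{-j},\quad\sigma_j^2=r_j^2-r_{j+1}^2.$$

1. Independently draw $\bar x$ uniformly from the middle third of $[z,z+u]$, $j$ uniformly from $\{0,\dots,J-1\}$, a standard Gaussian $\xi$, and a uniform unit vector $v\in S^\perp$. Put $x=\bar x+(r_0^2-r_j^2)^{1/2}\xi$.
2. Repeat $I$ times: draw a new standard Gaussian $\xi'$ and compute
$$a=\big(\nabla F(x+\sigma_j(\xi'+v))-\nabla F(x+\sigma_j\xi')\big)/\sigma_j.$$
If $\|Pa\|\ge20L$, return $a$. Otherwise put $v:=Pa/(20L)$.
3. Return $u$.

**Assertion 6.** *Let $H=\nabla^2F_{r_j}(x)$. With probability at least $0.9$, every vector $a$ computed in step 2 satisfies $\|a-Hv\|\le L/(20\sqrt n)$.*

**Approach 2** (randomized). Run Algorithm 3 with $\lambda=2^{-22}\mu$ and $N=\lceil Cd\kappa\ell_1^2\rceil$, where $C$ is a sufficiently large absolute constant. Replace every flat direction by the output of Algorithm 4 before adding it to $S$.

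**Theorem 7.** *Under* (A1)–(A3), *with probability at least $1-1/\Gamma$, Approach 2 finds an $\varepsilon$-solution in $O(d\kappa^{3/2}\ell_1^5)$ oracle calls.*

**Corollary.** *Take $\kappa=8$ and $d$ large. With $m$ as in Theorem 6, let $n=2m$, $\mathcal L=8mL$, $M=\mathcal LR$, and $\varepsilon=LR^2/(65m^3)$. On the class* (A1)–(A3), *deterministic methods need $\Omega(d^{3/2}/\ln d)$ calls, whereas $O(d\ln^5d)$ calls suffice for a randomized method with success probability at least $2/3$.*

*Remark 2.* The differences in Algorithm 4 can use exponentially small steps, so Theorem 7 relies on exact arithmetic. Theorem 6 allows deterministic methods the same unlimited precision.

## 5. CONCLUSIONS

A dimension-free bound with polylogarithmic dependence on the accuracy holds for convex min-min problems even when the groups of variables are unknown. In high dimension, at high accuracy, and for $\kappa\ge8$, the deterministic complexity is $d^{3/2}\sqrt\kappa$ up to logarithms. With a known split, $\widetilde O(d\sqrt\kappa)$ calls suffice [1]. For functions with a Lipschitz gradient and bounded $\kappa$, randomization restores the linear dependence on $d$.

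We do not determine the randomized complexity for large $\kappa$. In particular, we do not know whether $\widetilde O(d\sqrt\kappa)$ is attainable. The powers of the logarithms have not been optimized, and constraints and finite sums are not treated.

## APPENDIX

**Proof of Assertion 1.** Put $w=(1-\tau)v+\tau x$, so that $v^+=w-\tau r/\lambda$. Expanding the square and using convexity of the squared norm,
$$\tfrac\lambda2\|v^+-x_h\|^2\le(1-\tau)\tfrac\lambda2\|v-x_h\|^2+\tau\tfrac\lambda2\|x-x_h\|^2+\tau\langle r,x_h-w\rangle+\frac{\|r\|^2}{4L'}.$$
Since $\tau(v-x)=x-y$,
$$\tau\langle r,x_h-w\rangle=\tau\langle r,x_h-x\rangle+(1-\tau)\langle r,y-x\rangle\le\tau h(x_h)+(1-\tau)h(y)-h(x)-\tau\tfrac\lambda2\|x-x_h\|^2.$$
Substitute this bound, add $h(y^+)-h(x_h)$ to both sides, and use the hypothesis. ∎

**Proof of Assertion 2.** We have $h(z)\le F_*+\delta$ and $\min h\ge F_*-t^2/(2\lambda)=F_*-\delta/2$. Hence $\Phi(z,z)\le2(h(z)-\min h)\le3\delta$.

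If neither test stops a step, the hypothesis of Assertion 1 holds in that step. If step number $i$ is completed, then
$$\lambda\delta/400<\|r\|^2\le12L'\delta(1-\tau)^i.$$
This bounds the number of steps by $1+\tau^{-1}\ln(4800L'/\lambda)$. The points $y$ and $v$, and hence $x$, stay within $\sqrt{6\delta/\lambda}$ of $x_h$. Also $\|z-x_h\|\le\sqrt{3\delta/\lambda}$. This proves the distance bound.

(a) Put $b=y^+-x\in S^\perp$ and $D=F(y^+)-F(x)-\langle g,b\rangle>16L\|b\|^2$. The projection of any subgradient onto $U$ is the gradient along $U$. Therefore, for $u\in U$,
$$F(x)+\langle g,b+u\rangle\le F(y^++u)\le F(y^+)+\langle g(y^+),u\rangle+\tfrac L2\|u\|^2.$$
Taking $u=-P_Ua/L$ gives $\|P_Ua\|^2\le2LD$. Convexity gives $D\le\langle a,b\rangle\le\|Pa\|\|b\|$. Consequently
$$\|Pa\|^2\ge D^2/\|b\|^2>16LD\ge8\|P_Ua\|^2,\qquad\|Pa\|>16L\|r\|/L'\ge t/50 .$$

(b) At termination, $Pg=r-tq-\lambda u$. Hence
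$$F(z+u)-F(z)\le\langle g,u\rangle\le1.05\,t\|u\|-\lambda\|u\|^2\le\delta/3.$$
The bound on $\|u\|$ is the test itself.

(c) Here $\|Pg+tq\|=\|r-\lambda(x-z)\|\le t/10$. Moreover,
$$\langle g,z_*-z\rangle\le F_*-F(x)+\langle Pg,x-z\rangle,$$
where $\|Pg\|\le(\|q\|+0.1)t$ and $\|x-z\|\le t/(20\lambda)$. ∎

**Proof of Assertion 3.** Rescale so that $M=R=1$, which does not change $\Gamma$. Then $L$, $1/\lambda$, and $1/\varepsilon$ are at most $\Gamma^{O(1)}$. By (A2), $F(c)-\theta\le9+\Delta\le10$, so $\varepsilon<\delta\le20$. The invariant $F(z)\le\theta+\delta\le F_*+\delta$ makes Assertion 2 applicable to every probe.

Step 2 is performed $O(\ell)$ times. By Assertion 2 and (A2), all the points $z,x,y^+$ and their subgradients have norm at most $\Gamma^{O(1)}$. Since $t\ge\sqrt{\lambda\varepsilon}$, Assertion 2(a) gives $\|a\|\le\Gamma^{O(1)}\|Pa\|$.

At the start of step 3, $\|Ps\|\le t/10$. An update replaces $Ps$ by $(\|Ps\|/t)(tq+Pg)$, which divides its norm by at least $10$. Thus there are $O(\ell)$ updates, and their coefficients $\|Ps\|/t$ sum to at most $1/9$. This also bounds $\|\bar s\|$.

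Suppose that no $\Delta/2$-solution has been queried. On leaving step 2, either $\delta=\Delta$ or
$$\delta/2<F(x_0)-\theta\le F(x_0)-F_*+\Delta<3(F(x_0)-F_*).$$
In both cases $F(x_0)-F_*>\delta/6$. By Assertion 2(c),
$$\langle s,z_*-z\rangle\le-\frac\delta6+\frac\delta{200}+\frac19\cdot\frac{1.1\,\delta}{20}\le-\frac\delta7.$$
Since $z-c\in S^\perp$, the stopping rule gives
$$\langle\bar s,z_*-c\rangle=\langle s-Ps,z_*-z\rangle\le-\delta/7+\delta/20\le-\Delta/11.\qquad∎$$

**Proof of Assertion 4.** Suppose that no $\Delta/2$-solution is queried. Then all cuts satisfy (3) and, in particular, are nonzero. By Assertion 3 we can choose $\rho\ge R(\bar d\,\Gamma)^{-O(1)}$ such that $\rho\sqrt{\bar d}\le R$ and $\rho\sqrt{\bar d}\,\|\bar s\|\le\Delta/11$ for all cuts.

Consider the cube in $S$ with center $P_Sz_*$, half-side $\rho$, and edges parallel to the added unit vectors $b$. By the choice of $\rho$, both kinds of update keep this cube inside $X$. Thus the ratio $\operatorname{vol}_S(X)/(2\rho)^{\dim S}$, initially $1$, is always at least $1$.

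Adding a direction multiplies the ratio by at most $2R/\rho$. By Theorem 1, a cut multiplies it by at most $1-1/e$. Hence
$$1\le(2R/\rho)^{\bar d}(1-1/e)^{N-\bar d},$$
which contradicts the choice of $N$. ∎

**Proof of Assertion 5.** (a) Suppose there are $K\ge2d$ such directions. Normalize each so that $\|Pa\|=1$ at the time of its addition, and let $A$ be the matrix with these columns. Earlier columns belong to the current $S$. Therefore each column is at distance at least $1$ from the span of its predecessors, and $\det(A^\top A)\ge1$.

Choose an orthonormal basis $q_1,\dots,q_K$ of $\mathbb R^K$ whose last $K-d$ vectors lie in $\ker(P_{U^\perp}A)$. Then
$$\sum_{i\le d}\|Aq_i\|^2\le K\Lambda^2,\qquad\sum_{i>d}\|Aq_i\|^2\le\|P_UA\|_{\mathrm F}^2\le\frac K8\le\frac{K-d}4.$$
Hadamard's inequality and the inequality of means give $1\le(K\Lambda^2/d)^d\,4^{d-K}$. Hence $K=O(d\ln\Lambda)$.

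(b) Let $Z$ be the intersection of $\{F\le F_*+2\delta\}$ with a ball centered at $z_*$ that contains the endpoints of all the chords in question. Then $Z$ is a convex body, and by Assertion 2(b) these chords belong to $Z-Z$.

If $z,z'\in Z$ and $z-z'\in U$, strong convexity at their midpoint gives $F_*\le F_*+2\delta-\frac\mu8\|z-z'\|^2$. So all vectors in $(Z-Z)\cap U$ have length at most $4\sqrt{\delta/\mu}$.

Equip $\mathbb R^n$ with the norm whose unit ball is $Z-Z$. Apply Theorem 2 to $U^\perp$ in the dual space and take the adjoint. This gives a projection $\Theta$ with kernel $U$, norm at most $\sqrt d$, and range $W$ of dimension at most $d$. For each chord $u$, the vector $u-\Theta u$ lies in $U\cap(1+\sqrt d)(Z-Z)$. Therefore
$$\operatorname{dist}(u,W)^2\le\frac{64d\delta}\mu\le\frac\delta{800\lambda}<\frac{\|u\|^2}2.$$
The chords are mutually orthogonal, since each lies in $S^\perp$ and is then added to $S$. Hence the sum of $\|P_Wu\|^2/\|u\|^2$ over the chords is at most $d$. Each term exceeds $1/2$. ∎

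**Proof of Theorem 4.** By (A2), the origin is an $MR$-solution. In a stage that starts from a $\Delta$-solution, $\delta$ takes $O(\ell)$ values. By Assertions 2, 3, and 5, the stage adds $O(d\ell)$ directions. By Assertion 4 it ends with a $\Delta/2$-solution. Correctness follows by induction.

There are $O(\ell)$ stages, each with $O(d\ell^2)$ runs of Algorithm 2. A run makes $O(\ell)$ probes, and a probe makes $O(\sqrt{d\kappa}\,\ell)$ calls. ∎

**Proof of Theorem 5.** *Choice of the subspace.* Let $E$ be the $n\times T^2$ matrix whose columns are the vectors $\Pi(z_i-z_j)$, normalized to unit length when nonzero. Its range $Y$ has dimension at most $T$. Put $A=GP_Y/\sqrt k$ with $G$ as in Theorem 3, so that $\mathbb E\|A\|_{\mathrm F}^2\le T$.

For $D=\{Ew:\|w\|_1\le1\}$ we have $\mathbb E\sup_{h\in D}|\langle\xi,h\rangle|\le\sqrt{2\ln(2T^2)}$. By Theorem 3 and Markov's inequality, some realization of $A$ satisfies
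$$\|A\|^2\le3T,\qquad\|Ew\|\le\|AEw\|+\eta\|w\|_1\ \text{ for all }w,\qquad\eta=C_1\sqrt{\frac{\ln T}k},\tag{A.1}$$
where $C_1$ is absolute. Fix this $A$, and note that $A\Pi=A$. Define
$$U=\operatorname{range}\Pi\cap\ker A,\qquad B=I+A^\top A,\qquad\|h\|_B^2=\langle h,Bh\rangle .$$
Then $\|\Pi h\|_B\le\|h\|_B$. Introduce the seminorm
$$\mathcal N(h)=\min_w\big\{\eta\|w\|_1+\sqrt2\,\|\Pi h-Ew\|_B\big\}.$$
It satisfies
$$\mathcal N(h)\le\sqrt2\,\|h\|_B\ \text{ for all }h,\qquad\mathcal N(u)\ge\|u\|\ \text{ for }u\in U.\tag{A.2}$$
The first inequality follows by taking $w=0$. For the second, put $v=u-Ew$. Then $AEw=-Av$, and (A.1) gives
$$\|u\|\le\|v\|+\|Av\|+\eta\|w\|_1\le\sqrt2\,\|v\|_B+\eta\|w\|_1 .$$

*A strongly convex function that is small on the data.* Let $p=1+1/(2\ln T)$. Then $p\le2$ and $\|w\|_1\le e\|w\|_p$ on $\mathbb R^{T^2}$. Put
$$\psi(h)=\min_w\Big\{\frac\nu4\|w\|_p^2+4\mu\|\Pi h-Ew\|_B^2\Big\},$$
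so that $\psi\ge0$ and $\psi(0)=0$. Take $C_0=16e^2C_1^2$. Then, for all $h$ and $w$,
$$\frac\nu2(p-1)\|w\|_p^2+8\mu\|\Pi h-Ew\|_B^2\ge4\mu\big(\eta^2\|w\|_1^2+2\|\Pi h-Ew\|_B^2\big)\ge2\mu\,\mathcal N(h)^2 .$$
Given two arguments of $\psi$, form the same convex combination of the arguments and of their minimizers $w$. Apply the strong convexity of the two squared norms, and then the last inequality to the differences. This shows that $\psi$ is $2\mu$-strongly convex with respect to $\mathcal N$.

*Interpolation.* We shift the data as in smooth convex interpolation [24]. Put $g_i=\nabla Q(z_i)$ and
$$y_i=z_i-\frac1LB^{-1}g_i,\qquad f_i=Q(z_i)-\frac1{2L}\|g_i\|_{B^{-1}}^2,$$
$$\Psi(y)=\max_j\big\{f_j+\langle g_j,y-y_j\rangle+\psi(y-y_j)\big\},\qquad F(z)=\min_y\Big\{\Psi(y)+\frac L2\|z-y\|_B^2\Big\}.$$
Let $D_{ij}=Q(z_i)-Q(z_j)-\langle g_j,z_i-z_j\rangle$. The assumptions on $Q$ and the relation $B\succeq I$ give
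$$\frac\nu2\|\Pi(z_i-z_j)\|^2\le D_{ij},\qquad\|g_i-g_j\|_{B^{-1}}^2\le\|g_i-g_j\|^2\le\frac L2D_{ij}.$$
Direct expansion yields
$$f_i-f_j-\langle g_j,y_i-y_j\rangle=D_{ij}-\frac1{2L}\|g_i-g_j\|_{B^{-1}}^2\ge\frac34D_{ij}.$$
In the definition of $\psi(y_i-y_j)$, take the vector $w$ whose only nonzero entry is $w_{ij}=\|\Pi(z_i-z_j)\|$. Since $\mu\le L/8$,
$$\psi(y_i-y_j)\le\frac\nu4\|\Pi(z_i-z_j)\|^2+\frac{4\mu}{L^2}\|g_i-g_j\|_{B^{-1}}^2\le\frac34D_{ij}.$$
Thus $\Psi(y_i)=f_i$. Since $\psi\ge0$, also $g_i\in\partial\Psi(y_i)$. As $LB(z_i-y_i)=g_i$, the minimum defining $F(z_i)$ is attained at $y_i$. Consequently $F(z_i)=Q(z_i)$ and $\nabla F(z_i)=g_i$.

*Curvature of $F$.* As a Moreau envelope, $F$ is convex and $L$-smooth in the norm $\|\cdot\|_B$. This norm is Euclidean on $U$, and $B\preceq4TI$. This proves both smoothness claims.

The function $\Psi$ is a maximum of functions that are $2\mu$-strongly convex with respect to $\mathcal N$, so it has the same property. So does $\frac L2\|\cdot\|_B^2$, by (A.2). Since $2\mathcal N(h')^2+2\mathcal N(h-h')^2\ge\mathcal N(h)^2$, their infimal convolution $F$ is $\mu$-strongly convex with respect to $\mathcal N$. By (A.2), it is $\mu$-strongly convex along $U$. ∎

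**Proof of Theorem 6.** We start from the classical chain and resisting oracle [5, 14]. On $\mathbb R^m$ let
$$\phi(\xi)=\frac L{32}\Big[\Big(\xi_1-\frac R{\sqrt m}\Big)^2+\sum_{i<m}(\xi_i-\xi_{i+1})^2+\xi_m^2\Big].$$
Its minimizer has coordinates $(R/\sqrt m)(1-i/(m+1))$ and norm at most $R$. The minimum is $LR^2/(32m(m+1))$. If $\xi_m=0$, then $\phi(\xi)\ge LR^2/(32m^2)$, so the error is at least $LR^2/(64m^3)$. The eigenvalues of $\nabla^2\phi$ are
$$\frac L4\sin^2\frac{\pi j}{2(m+1)}\ge\frac L4\Big(\frac j{m+1}\Big)^2,\qquad1\le j\le m.$$

For a matrix $W$ with orthonormal columns $w_1,\dots,w_m$, put
$$Q(z)=\phi(W^\top z)+\frac L8\|z-WW^\top z\|^2.$$
We may assume that the method queries $z_1,\dots,z_{m-1}$ and outputs $z_m$. When $z_i$ is announced, choose $w_i$ orthogonal to $z_1,\dots,z_i$ and $w_1,\dots,w_{i-1}$. This is possible because $n\ge2m$. Then $z_i$ is orthogonal to $w_i,\dots,w_m$, so $Q(z_i)$ and $\nabla Q(z_i)$ depend only on the columns already chosen. All answers are therefore consistent with the final $Q$, and $Q(z_m)-\min Q\ge LR^2/(64m^3)$.

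Let $k=\lfloor d/2\rfloor\ge d/3$. If $m\le k$, then $Q$ itself satisfies (A1) with $U=\ker W^\top$, and we take $F=Q$.

Otherwise, let $\Pi$ project onto the orthogonal complement of the $k$ lowest eigenvectors of $\nabla^2Q$. Then $\nabla^2Q\succeq\nu\Pi$ with $\nu=Lk^2/(4m^2)$. Consider the $T=m+1$ points $z_1,\dots,z_m,z_*$, where $z_*$ minimizes $Q$. For $c_0\le1$ we have $\ln T\le2\ln(d\kappa)$, and so
$$\frac{\nu k}\mu\ge\frac{\kappa d^3}{108m^2}\ge\frac{\ln^2(d\kappa)}{108c_0^2}\ge C_0\ln^2T$$
when $c_0$ is small enough. Theorem 5 provides a function $F$ that satisfies (A1) with codimension at most $2k\le d$ and has an $8mL$-Lipschitz gradient.

Since $\nabla F(z_*)=0$, assumption (A2) holds and $\min F=\min Q$. The method is deterministic, so on $F$ it makes the same queries and outputs the same point $z_m$. Finally, $F(z_m)=Q(z_m)$. ∎

**Proof of Assertion 6.** Put
$$\beta_j=\mathbb E\big\|\nabla^2F_{r_j}\big(\bar x+(r_0^2-r_j^2)^{1/2}\xi\big)\big\|_{\mathrm F}^2\in[0,n\mathcal L^2].$$
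Fix $j$ and $x$, and consider the map
$$\xi'\mapsto\nabla F_{r_{j+1}}(x+\sigma_j\xi')/\sigma_j-H\xi'.$$
Its mean is $\nabla F_{r_j}(x)/\sigma_j$. Its Jacobian is $\nabla^2F_{r_{j+1}}(x+\sigma_j\xi')-H$, which has mean zero. By the Gaussian Poincaré inequality, the variance of the map, averaged over $x$, is at most $\beta_{j+1}-\beta_j$. Averaged also over $j$, it is at most $n\mathcal L^2/J$.

In addition, $\|\nabla F-\nabla F_{r_{j+1}}\|^2\le n\mathcal L^2r_{j+1}^2=n\mathcal L^2\sigma_j^2/J$ at every point. Hence the remainder
$$\chi(\xi')=\big(\nabla F(x+\sigma_j\xi')-\nabla F_{r_j}(x)\big)/\sigma_j-H\xi'$$
has a conditional second moment $\omega^2=\mathbb E_{\xi'}\|\chi(\xi')\|^2$ with $\mathbb E\omega^2\le4n\mathcal L^2/J$.

In step 2 we have $a-Hv=\chi(\xi'+v)-\chi(\xi')$, where $\|v\|\le1$ and $\xi'$ is independent of the past. The density of $\xi'+v$ relative to $\xi'$ has second moment $e^{\|v\|^2}\le e$. By the Cauchy–Schwarz inequality, the conditional mean of $\|a-Hv\|$ is at most $3\omega$.

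The expected sum of the errors is thus at most $6I\mathcal L\sqrt{n/J}\le L/(200\sqrt n)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 7.** Consider one inspection in a stage that starts from a $\Delta$-solution, and condition on the past. Put $\hat u=u/\|u\|$. Gaussian averaging preserves (A1) and (A3). Hence $0\preceq H\preceq\mathcal LI$, and $\mu\le\langle w,Hw\rangle\le L$ for unit vectors $w\in U$.

*Three likely events.* We have $F\le F_{r_0}\le F+\delta/2$. By Assertion 2(b), the convex function $\varphi(s)=F_{r_0}(z+s\hat u)$ takes values in $[F_*,F_*+3\delta]$ on $[0,\|u\|]$. Therefore $|\varphi'|\le9\delta/\|u\|$ on the middle third. Since $\mathbb E[H\mid\bar x]=\nabla^2F_{r_0}(\bar x)$, integrating $\varphi''$ gives
$$\mathbb E\langle\hat u,H\hat u\rangle\le54\delta/\|u\|^2\le21600\lambda\le\mu/160.$$
So $\langle\hat u,H\hat u\rangle\le\mu/16$ with probability at least $0.9$.

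Let $f\in S^\perp$ be a unit leading eigenvector of $PHP$. The initial vector $v$ is independent of $H$, so $|\langle v,f\rangle|\ge1/(20\sqrt n)$ with probability at least $0.9$.

Call the inspection *good* if these two events and the event of Assertion 6 all occur. This has probability at least $0.7$. We now bound the number of good inspections in the stage.

*Good inspections that return $a$.* The Cauchy–Schwarz inequality for $H$ gives
$$\|P_UHv\|^2\le L\langle v,Hv\rangle\le L\|PHv\|.$$
Together with $\|a-Hv\|\le L/20$ and $\|Pa\|\ge20L$, this implies $\|P_Ua\|^2\le\|Pa\|^2/8$ and $\|a\|\le(\mathcal L/L)\|Pa\|$. By Assertion 5(a), these directions and the stiff directions of Algorithm 1 number $O(d\ell_1)$ in total.

*Good inspections that return $u$.* In this case $\|PHP\|<60L$. Otherwise every iteration would give
$$|\langle v_{\rm new},f\rangle|\ge3|\langle v,f\rangle|-\frac1{400\sqrt n}\ge2|\langle v,f\rangle|,$$
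and after $I$ iterations this would contradict $\|v\|\le1$.

Let the columns of $V$ form an orthonormal basis of $U^\perp$. Put
$$\zeta=L/\mathcal L,\qquad\Sigma=V^\top(P+\zeta I)V,\qquad b=V\Sigma^{-1}V^\top\hat u,\qquad\gamma=\langle\hat u,b\rangle,$$
where $I$ in $\Sigma$ is the identity matrix. Then $\|Pb\|^2+\zeta\|b\|^2=\gamma$, and $w=\hat u-Pb-\zeta b$ belongs to $U$. The triangle inequality for the seminorm defined by $H$ gives
$$\sqrt\mu\,(1-2\sqrt\gamma)\le\sqrt\mu\,\|w\|\le\langle w,Hw\rangle^{1/2}\le\frac{\sqrt\mu}4+\sqrt{60L\gamma}+\sqrt{L\gamma}.$$
Hence $\gamma\ge1/(216\kappa)$.

Adding $u$ to $S$ replaces $P$ by $P-\hat u\hat u^\top$, and so multiplies $\det\Sigma$ by $1-\gamma$. No addition increases $\Sigma$, and its eigenvalues always lie in $[\zeta,2]$. There are therefore at most $216\,d\kappa\ln(2/\zeta)$ such inspections.

*Conclusion.* A stage contains at most $N_0=O(d\kappa\ell_1)$ good inspections, and each inspection is good with conditional probability at least $0.7$. By the Azuma–Hoeffding inequality, the stage contains more than $2N_0+25\ell$ inspections with probability at most $\Gamma^{-2}$. Outside this event it adds $O(d\kappa\ell_1)$ directions, and by Assertion 4 it ends with a $\Delta/2$-solution.

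There are at most $\Gamma$ stages, so all of them succeed with probability at least $1-1/\Gamma$. In that case there are $O(d\kappa\ell_1^3)$ runs of Algorithm 2. Each run, together with its inspection, makes $O(\sqrt\kappa\,\ell_1^2)$ calls. ∎
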